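# Proximal Averaging: Optimal Rates for Private Stochastic Saddle Points and Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic saddle point problems and monotone variational inequalities model many learning tasks that go beyond risk minimization. Their standard accuracy measure is the strong gap, in which the comparison point is chosen after the output is seen. Under differential privacy, the best known bounds on this gap exceed the lower bound by polylogarithmic factors, and for variational inequalities they also require a Lipschitz operator. We determine the minimax rate in Euclidean space up to a constant. A single loop that averages per-sample proximal steps and adds Gaussian noise attains $O(1/\sqrt n+\sqrt{d\log(1/\delta)}/(n\varepsilon))$ for every bounded monotone operator, continuous or not. With a warm start, it attains the optimal fast rate for strongly monotone problems, with no dependence on a condition number. A Gibbs mechanism attains the optimal rate $O(1/\sqrt n+d/(n\varepsilon))$ under pure privacy. All three results follow from a generalization theorem that uses the stability of per-sample dual variables as well as that of the output. We also show that output stability alone is insufficient: the regularized empirical saddle point can have strong gap $\Omega(n^{-1/3})$ for every choice of the regularization parameter.

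## I. Introduction

Equilibrium problems arise when a learner must be robust to distribution shift, satisfy fairness constraints, or respond to other agents. Many take the form $\min_x\max_y\mathbb E_z f_z(x,y)$ with $f_z$ convex–concave, or more generally that of a variational inequality for a monotone operator $\mathbb E_zF_z$. The distribution of $z$ is unknown and the learner has $n$ samples. Without privacy, one pass of stochastic approximation gives an expected duality gap of $O(1/\sqrt n)$ [1], [2].

When the samples describe individuals, the output should be differentially private [3]. The cost of this requirement is known for convex *minimization* in dimension $d$, where the optimal excess risk has order $1/\sqrt n+\sqrt{d\log(1/\delta)}/(n\varepsilon)$ [4]–[6]. Those analyses rely on algorithmic stability, which compares the output with a fixed point. The duality gap compares the output with a best response, and a best response to a stable output need not be stable.

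Earlier work therefore distinguishes the *weak* gap, where the comparison point is fixed in advance, from the *strong* gap. Boob and Guzmán [7] and Yang et al. [8] obtain the optimal rate for the weak gap; the strong-gap rates in [7] are polynomially slower. Zhang et al. [9] bound the strong gap for smooth strongly convex–strongly concave losses, but their bound grows with the condition number. Bassily, Guzmán and Menart [10] show that the weak gap can vanish while the strong gap is constant. They also give the best known strong-gap bound, which is the minimization rate times a polylogarithmic factor in $n$. In [11] they extend this to $\ell_p$ geometries and to variational inequalities with a Lipschitz operator. Stability bounds for non-private minimax learning [12]–[14] meet the same obstacle: they treat the weak gap, assume curvature and smoothness, or lose a polynomial factor.

The extra factors in [10], [11] come from recursive regularization, which solves logarithmically many subproblems on disjoint samples and adds up their errors. This leaves open whether private equilibrium problems are strictly harder than private minimization.

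We show that in Euclidean space they are not. For operators bounded by $G$ on a domain of radius $R$, private proximal averaging (Algorithm 1) has expected strong gap at most

$$GR\left(\frac{9}{\sqrt n}+\frac{8\sqrt{d\log(1/\delta)}}{n\varepsilon}\right).$$

No smoothness or continuity of the operator is assumed. For $\lambda$-strongly monotone problems the algorithm attains

$$O\left(\frac{G^2}{\lambda}\Big(\frac1n+\frac{d\log(1/\delta)}{n^2\varepsilon^2}\Big)\right).$$

We then give an $\varepsilon$-differentially private mechanism (Algorithm 2) with expected strong gap $O(GR(1/\sqrt n+d/(n\varepsilon)))$. Each rate matches the known lower bound for minimization up to a constant.

The analysis never tracks the best response. It attaches to each sample a dual vector that certifies the output against all comparison points at once, and shows that these certificates transfer to the population when they are stable on average. Two of our tools are established ones. Proximal smoothing was used for private minimization in [5]. Moment bounds for leave-one-out sums appear in [15], [16], and for gradients in [17]. The new steps are a bound on the stability of the dual vectors and its use to control the strong gap.

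Section II fixes the setting and Section III describes the algorithms. Generalization, privacy and sample complexity are analyzed in Sections IV, V and VI. Section VII discusses extensions and limitations, and Section VIII concludes. Proofs are in the appendices.

## II. Preliminaries

### A. Problem Formulation

Let $\mathcal W\subset\mathbb R^d$ be compact and convex, with $0\in\mathcal W$ and $R=\max_{w\in\mathcal W}\|w\|$. Norms are Euclidean, and $\Pi$ is the projection onto $\mathcal W$. The dataset $S=(z_1,\dots,z_n)$ is drawn i.i.d. from an unknown distribution. As usual, we take all quantities to be measurable in the data.

***Assumption 1:*** One of the following holds.

- **Saddle point problem.** $\mathcal W=\mathcal X\times\mathcal Y$, and each $f_z$ is convex in $x$, concave in $y$, and $(G/\sqrt2)$-Lipschitz in each. For $w=(x,y)$ and $u=(x',y')$, put $\Psi_z(w,u)=f_z(x,y')-f_z(x',y)$.
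- **Variational inequality.** Each $F_z:\mathcal W\to\mathbb R^d$ satisfies $\|F_z(w)\|\le G$ and $\langle F_z(w)-F_z(u),w-u\rangle\ge0$ for all $w,u$. Put $\Psi_z(w,u)=\langle F_z(u),w-u\rangle$.

In both cases,

$$\Psi_z(\cdot,u)\text{ is convex and $G$-Lipschitz, and }\Psi_z(u,u)=0.\tag{1}$$

Let $\Psi=\mathbb E_z\Psi_z$ and

$$\mathrm{Gap}(w)=\sup_{u\in\mathcal W}\Psi(w,u).$$

As in [10], [11], the strong gap of a random output $w$ is $\mathbb E\,\mathrm{Gap}(w)$. The weak gap is the smaller quantity $\sup_u\mathbb E\,\Psi(w,u)$.

For strongly monotone problems we use

$$\mathrm{Gap}_\lambda(w)=\sup_{u\in\mathcal W}\Big\{\Psi(w,u)+\frac\lambda2\|w\|^2-\frac\lambda2\|u\|^2\Big\}.$$

This equals the gap of the loss $f_z+\frac\lambda2(\|x\|^2-\|y\|^2)$, and it bounds the gap of the operator $F_z+\lambda\,\mathrm{id}$ from above.

***Assumption 2*** (used only for $\mathrm{Gap}_\lambda$): $\lambda R\le G$.

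This formulation covers every problem that satisfies Assumption 1 with a constant $G_0$ and whose samples are $\lambda$-strongly monotone, or $\lambda$-strongly convex–strongly concave. Such a problem has $\lambda R\le2G_0$. Subtracting the quadratic part leaves a problem satisfying Assumptions 1 and 2 with $G=3G_0$.

### B. Differential Privacy [3]

Two datasets are neighbors if they differ in one sample. An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-differentially private if

$$\Pr(\mathcal A(S)\in E)\le e^\varepsilon\Pr(\mathcal A(S')\in E)+\delta$$

for all neighbors $S,S'$ and events $E$. The case $\delta=0$ is called pure, or $\varepsilon$-differential, privacy.

We use three facts about zero-concentrated differential privacy (zCDP) [18].

1. Adding $\mathcal N(0,\sigma^2I)$ to a vector of sensitivity $s$ is $s^2/(2\sigma^2)$-zCDP.
2. The parameters add under adaptive composition, and post-processing does not increase them.
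3. $\rho$-zCDP implies $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-differential privacy.

### C. The Proximal Step

The following lemma collects standard properties of resolvents, in a form that needs no continuity.

**Lemma II.1.** *Fix $\eta>0$. For every $z$ and $w\in\mathcal W$ there is a unique $J_z(w)\in\mathcal W$ such that, with $T_z(w)=(w-J_z(w))/\eta$,*

$$\Psi_z(J_z(w),u)\le\langle T_z(w),J_z(w)-u\rangle\quad\text{for all }u\in\mathcal W.\tag{2}$$

*Moreover, $\|T_z(w)\|\le G$, and for all $w,w',u\in\mathcal W$,*

$$\langle T_z(w)-T_z(w'),w-w'\rangle\ge\eta\|T_z(w)-T_z(w')\|^2,\tag{3}$$

$$\Psi_z(w,u)\le\langle T_z(w),w-u\rangle+\eta G^2/4.\tag{4}$$

*Proof:* Given in Appendix A.

Write $T_S=\frac1n\sum_iT_{z_i}$. By (3) it is continuous and monotone. For $\lambda\ge0$, Brouwer's theorem applied to $w\mapsto\Pi(w-T_S(w)-\lambda w)$ gives a point $\hat w\in\mathcal W$ with

$$\langle T_S(\hat w)+\lambda\hat w,\,u-\hat w\rangle\ge0\quad\text{for all }u\in\mathcal W.\tag{5}$$

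This point is unique when $\lambda>0$.

### D. Lower Bounds from Private Minimization [4], [5], [20]

Let $\varepsilon\le1$. For $\delta=0$, put $\gamma=d/(n\varepsilon)$. For $\delta$ in the usual range, where $\delta\le n^{-1-\Omega(1)}$ and $\log(1/\delta)$ is at most a small constant times $\min\{d,n\varepsilon\}$, put $\gamma=\sqrt{d\log(1/\delta)}/(n\varepsilon)$.

For $G$-Lipschitz linear losses on a ball of radius $R$, every private algorithm has worst-case expected excess risk

$$\Omega\big(GR\min\{1,\ n^{-1/2}+\gamma\}\big).\tag{6}$$

If $\frac\lambda2\|w\|^2$ is added and $R=G/\lambda$, the bound is

$$\Omega\big((G^2/\lambda)\min\{1,\ n^{-1}+\gamma^2\}\big).\tag{7}$$

The privacy terms are proved in [4], [20] for empirical means. They pass to the population by resampling with replacement, as in [5]. This costs only constants: the differing record is drawn $K\sim\mathrm{Bin}(n,1/n)$ times, and group privacy relative to the case $K=0$ shows that the resampled algorithm is $(3\varepsilon,O(\delta))$-private.

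A linear loss is both a saddle point problem with $\mathcal Y=\{0\}$ and a variational inequality with a constant operator. On these instances $\mathrm{Gap}$ and $\mathrm{Gap}_\lambda$ equal the excess risk, so (6) and (7) apply to our setting.

## III. Algorithms

### A. Proximal Averaging

*1) Main idea:* Inequality (4) bounds the contribution of one sample by an affine function of the comparison point $u$. The error in an average of affine functions can be bounded uniformly in $u$ by controlling its intercept and its slope. Stability of the output controls the intercept. For the slope, we need each vector $T_{z_i}(w)$ to change little when a *different* sample is replaced.

*2) Making the slopes stable:* Consider the iteration

$$w_{t+1}=\frac1n\sum_{i=1}^nJ_{z_i}(w_t)=w_t-\eta T_S(w_t),$$

run for $n$ steps. Replacing one sample moves the iterates by $O(\eta G)$. Since $T_z$ is only $(1/\eta)$-Lipschitz, this alone would allow every slope to move by order $G$.

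However, (3) shows that whenever the slopes on two trajectories differ, the trajectories move closer together. Only the replaced sample pushes them apart. We show that, as a result, the slopes move by only $O(G/\sqrt n)$ in root mean square.

### B. Private Proximal Averaging

Algorithm 1 adds Gaussian noise to this iteration. Use $\lambda=0$ for $\mathrm{Gap}$ and $\lambda>0$ for $\mathrm{Gap}_\lambda$.

> **Algorithm 1: Private proximal averaging**
>
> **Input:** $S$. **Parameters:** $\eta>0$, $\sigma>0$, $\lambda\ge0$.
>
> **Initialize:** If $\lambda=0$, set $w_1=0$. Otherwise set $w_1=\Pi(\hat w+b_0)$, where $\hat w$ solves (5) and $b_0\sim\mathcal N\big(0,\frac{\sigma^2}{\lambda^2n}I\big)$.
>
> **For** $t=1,\dots,n$: draw an independent $b_t\sim\mathcal N(0,\sigma^2I)$ and set
> $$w_{t+1}=\Pi\Big(\frac1n\sum_{i=1}^nJ_{z_i}(w_t)-\eta(\lambda w_t+b_t)\Big).$$
>
> **Output:** $\bar w=\frac1n\sum_{t=1}^nw_t$.

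### C. A Gibbs Mechanism for Pure Privacy

For pure privacy we make the slopes explicit optimization variables. Define

$$\varphi_z(w,g)=\sup_{u\in\mathcal W}\{\Psi_z(w,u)+\langle g,u\rangle\}.$$

For variational inequalities this is the Fitzpatrick function [21]. It is jointly convex, $G$-Lipschitz in $w$, and $R$-Lipschitz in $g$. For $\mathbf g=(g_1,\dots,g_n)$ with mean $\bar g$, let

$$H_S(w,\mathbf g)=\frac1n\sum_{i=1}^n\Big(\varphi_{z_i}(w,g_i)+\frac\eta2\|g_i\|^2\Big)+\frac{\|\bar g\|^2}{2\lambda}+\frac\lambda2\|w\|^2,$$

$$V_S(w)=\min_{\|g_1\|,\dots,\|g_n\|\le2G}H_S(w,\mathbf g).\tag{8}$$

The minimizer in (8) is unique. The function $V_S$ is Lipschitz and $\lambda$-strongly convex on $\mathcal W$.

> **Algorithm 2: Gibbs mechanism**
>
> **Input:** $S$. **Parameters:** $\eta=\frac{R}{G\sqrt n}$, $\lambda=\frac{G}{R\sqrt n}$, $\beta=\frac{n\varepsilon}{8GR}$.
>
> **Output:** a sample from the density $\pi_S(w)\propto\exp(-\beta V_S(w))$ on $\mathcal W$.

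The density is with respect to Lebesgue measure on the linear span of $\mathcal W$. For notational convenience we take this span to be $\mathbb R^d$.

## IV. Generalization of the Strong Gap

Let $S^{(j)}$ be $S$ with $z_j$ replaced by an independent copy $z_j'$.

**Definition IV.1.** A *certified procedure* takes $S$ and independent randomness $\omega$. It returns $w\in\mathcal W$, vectors $g_1,\dots,g_n$ of norm at most $B$, and bounded reals $e_1,\dots,e_n$ such that, on every input,

$$\Psi_{z_i}(w,u)\le\langle g_i,w-u\rangle+e_i\quad\text{for all }u\in\mathcal W\text{ and all }i.\tag{9}$$

A superscript $(j)$ denotes the output on $(S^{(j)},\omega)$. The *primal stability* $\Delta$ and *dual stability* $\Lambda$ are defined by

$$\Delta=\frac1n\sum_j\mathbb E\|w-w^{(j)}\|,\qquad\Lambda^2=\frac1{n^2}\sum_j\sum_{i\ne j}\mathbb E\|g_i-g_i^{(j)}\|^2.$$

The certificates $(g_i,e_i)$ are used only in the analysis and are never released. We write $\bar g$ and $\bar e$ for their means.

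**Theorem IV.1.** *For every certified procedure there are a random vector $\xi$ and a random scalar $r$ such that*

$$\Psi(w,u)\le\langle\bar g-\xi,\,w-u\rangle+r\quad\text{simultaneously for all }u\in\mathcal W,\tag{10}$$

*and*

$$\mathbb E\|\xi\|^2\le\frac{B^2}{n}+\frac{\Lambda^2}{2},\qquad\mathbb E\,r\le\mathbb E\,\bar e+(G+B)\Delta.$$

*Proof:* Given in Appendix B.

By (4), any output $w$ is certified by $g_i=T_{z_i}(w)$ and $e_i=\eta G^2/4$, with $B=G$. The next lemma bounds both stabilities for this choice.

**Lemma IV.1.** *Let $S,S'$ differ only in sample $j$. Use primes for quantities computed from $S'$, and put*

$$q(w,w')=\frac1n\sum_{i\ne j}\|T_{z_i}(w)-T_{z_i}(w')\|^2.$$

*(i) For $\lambda>0$, the solutions of (5) satisfy*

$$\|\hat w-\hat w'\|\le\frac{2G}{\lambda n},\qquad q(\hat w,\hat w')\le\frac{G^2}{\eta\lambda n^2}.$$

*(ii) Run Algorithm 1 on $S$ and $S'$ with the same noise and with $\eta\lambda\le1/4$. Let $D=\|w_1-w_1'\|+2\eta G$. Then*

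$$\max_t\|w_t-w_t'\|\le D,\qquad\frac1n\sum_{t=1}^nq(w_t,w_t')\le\frac{2D^2}{\eta^2n}.$$

*Proof:* Given in Appendix C.

## V. Privacy Analysis

**Theorem V.1.** *Let $0<\varepsilon\le\log(1/\delta)$ and set*

$$\sigma^2=\frac{16G^2\log(1/\delta)}{n\varepsilon^2}\ \text{ if }\lambda=0,\qquad\sigma^2=\frac{32G^2\log(1/\delta)}{n\varepsilon^2}\ \text{ if }\lambda>0.\tag{11}$$

*Then Algorithm 1 is $(\varepsilon,\delta)$-differentially private, even if all its iterates are released. For every $\varepsilon>0$, Algorithm 2 is $\varepsilon$-differentially private.*

*Proof:* Given in Appendix D.

## VI. Sample Complexity Analysis

Assumption 1 holds throughout. Expectations are over the sample and the randomness of the algorithm.

### A. Non-private Empirical Solutions

For convex minimization, the regularized empirical minimizer attains the optimal dimension-free rate [23]. The same is true for the strong gap once each sample is replaced by its smoothed operator $T_z$.

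**Theorem VI.1.** *With $\lambda=4G/(R\sqrt n)$ and $\eta=1/(\lambda n)$, the solution of (5) satisfies $\mathbb E\,\mathrm{Gap}(\hat w)\le5GR/\sqrt n$.*

*Proof:* Given in Appendix E.

Without this replacement the statement fails by a polynomial factor.

**Theorem VI.2.** *Let $n=m^3$ for an integer $m\ge2$. There is a finite-dimensional saddle point problem with $G=3$ and $R\le2$ for which the following holds with probability at least $1-1/n$. For every $\lambda>0$, the saddle point $\tilde w_\lambda$ of*

$$\frac1n\sum_if_{z_i}(x,y)+\frac\lambda2\big(\|x\|^2-\|y\|^2\big)$$

*has $\mathrm{Gap}(\tilde w_\lambda)\ge n^{-1/3}/8$.*

*Proof:* Given in Appendix F.

At $\lambda=n^{-1/2}$, both the empirical gap and the output stability of $\tilde w_\lambda$ are $O(n^{-1/2})$. No dimension-free argument based only on these two quantities can therefore give the optimal strong gap.

### B. Private Algorithms

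**Theorem VI.3.** *Run Algorithm 1 with $\lambda=0$ and $\eta=R/\sqrt{n(5G^2+d\sigma^2)}$. Then*

$$\mathbb E\,\mathrm{Gap}(\bar w)\le\frac{9GR+2R\sigma\sqrt d}{\sqrt n}.$$

*In particular, with $\sigma$ as in (11),*

$$\mathbb E\,\mathrm{Gap}(\bar w)\le GR\left(\frac9{\sqrt n}+\frac{8\sqrt{d\log(1/\delta)}}{n\varepsilon}\right).$$

**Theorem VI.4.** *Let $\lambda>0$ satisfy Assumption 2, and let $n\ge48$. Run Algorithm 1 with $\eta=12/(\lambda n)$ and $\sigma$ as in (11). Then*

$$\mathbb E\,\mathrm{Gap}_\lambda(\bar w)\le\frac{G^2}{\lambda}\left(\frac{96}{n}+\frac{512\,d\log(1/\delta)}{n^2\varepsilon^2}\right).$$

*Proof:* Both theorems are proved in Appendix G.

**Theorem VI.5.** *The output $w$ of Algorithm 2 satisfies*

$$\mathbb E\,\mathrm{Gap}(w)\le GR\left(\frac{18}{\sqrt n}+\frac{8d}{n\varepsilon}\right).$$

*Proof:* Given in Appendix H.

The constant output $w=0$ has $\mathrm{Gap}(0)\le GR$, and under Assumption 2 it has $\mathrm{Gap}_\lambda(0)\le G^2/\lambda$. Together with the three theorems, this shows that (6) is the minimax strong gap under both notions of privacy, and that (7) is the minimax rate under approximate privacy.

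## VII. Discussion

### A. Data Held by Several Parties

Suppose $N$ parties hold $n/N$ samples each and trust no server. With $\lambda=0$, each party can publish its own average of $T_{z_i}(w_t)$ with noise variance $N^2\sigma^2$, where $\sigma$ is as in (11). The proof of Theorem V.1 then applies to each party's messages.

The averaged noise has variance $N\sigma^2$, so Theorem VI.3 holds with its privacy term multiplied by $\sqrt N$. The parties may have different data distributions. Appendix B uses only independence, provided $\Psi$ is defined as $\frac1n\sum_i\mathbb E\Psi_{z_i}$.

### B. Inexact Proximal Steps

Algorithm 1 uses $n^2$ per-sample proximal steps, and these need not be exact. For $\lambda=0$, replace $T_z(w)$ by an approximation that depends only on $(z,w)$, has norm at most $G$, and has error at most $G/n$. Privacy is unaffected.

The exact update is nonexpansive by (3), so every iterate moves by at most $\eta G$. Since $\mathrm{Gap}$ is $G$-Lipschitz, the bound grows by at most $\eta G^2\le GR/\sqrt n$.

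### C. Limitations

Our results concern statistical rates, and we claim no improvement in running time over [9]–[11]. The bounds hold in expectation. The proofs use Euclidean geometry, so they do not remove the logarithmic factors from the other $\ell_p$ settings of [11]. We also do not treat the fast rate under pure privacy.

## VIII. Conclusion

In Euclidean space, private stochastic saddle point problems and monotone variational inequalities have the same minimax rate as private convex minimization, even under the strong gap and without smoothness. The key property is stability of the per-sample dual variables. Proximal averaging provides it, and quadratic regularization of the output alone does not.

## References

[1] A. Nemirovski, A. Juditsky, G. Lan, and A. Shapiro, "Robust stochastic approximation approach to stochastic programming," *SIAM J. Optim.*, 2009.

[2] A. Juditsky, A. Nemirovski, and C. Tauvel, "Solving variational inequalities with stochastic mirror-prox algorithm," *Stochastic Systems*, 2011.

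[3] C. Dwork, F. McSherry, K. Nissim, and A. Smith, "Calibrating noise to sensitivity in private data analysis," *TCC*, 2006.

[4] R. Bassily, A. Smith, and A. Thakurta, "Private empirical risk minimization: Efficient algorithms and tight error bounds," *FOCS*, 2014.

[5] R. Bassily, V. Feldman, K. Talwar, and A. Thakurta, "Private stochastic convex optimization with optimal rates," *NeurIPS*, 2019.

[6] V. Feldman, T. Koren, and K. Talwar, "Private stochastic convex optimization: Optimal rates in linear time," *STOC*, 2020.

[7] D. Boob and C. Guzmán, "Optimal algorithms for differentially private stochastic monotone variational inequalities and saddle-point problems," *Math. Program.*, 2024.

[8] Z. Yang, S. Hu, Y. Lei, K. Varshney, S. Lyu, and Y. Ying, "Differentially private SGDA for minimax problems," *UAI*, 2022.

[9] L. Zhang, K. Thekumparampil, S. Oh, and N. He, "Bring your own algorithm for optimal differentially private stochastic minimax optimization," *NeurIPS*, 2022.

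[10] R. Bassily, C. Guzmán, and M. Menart, "Differentially private algorithms for the stochastic saddle point problem with optimal rates for the strong gap," *COLT*, 2023.

[11] R. Bassily, C. Guzmán, and M. Menart, "Private algorithms for stochastic saddle points and variational inequalities: Beyond Euclidean geometry," *NeurIPS*, 2024.

[12] J. Zhang, M. Hong, M. Wang, and S. Zhang, "Generalization bounds for stochastic saddle point problems," *AISTATS*, 2021.

[13] Y. Lei, Z. Yang, T. Yang, and Y. Ying, "Stability and generalization of stochastic gradient methods for minimax problems," *ICML*, 2021.

[14] A. Ozdaglar, S. Pattathil, J. Zhang, and K. Zhang, "What is a good metric to study generalization of minimax learners?" *NeurIPS*, 2022.

[15] V. Feldman and J. Vondrák, "Generalization bounds for uniformly stable algorithms," *NeurIPS*, 2018.

[16] O. Bousquet, Y. Klochkov, and N. Zhivotovskiy, "Sharper bounds for uniformly stable algorithms," *COLT*, 2020.

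[17] Y. Lei, "Stability and generalization of stochastic optimization with nonconvex and nonsmooth problems," *COLT*, 2023.

[18] M. Bun and T. Steinke, "Concentrated differential privacy: Simplifications, extensions, and lower bounds," *TCC*, 2016.

[19] F. McSherry and K. Talwar, "Mechanism design via differential privacy," *FOCS*, 2007.

[20] T. Steinke and J. Ullman, "Between pure and approximate differential privacy," *J. Privacy and Confidentiality*, 2016.

[21] S. Fitzpatrick, "Representing monotone operators by convex functions," *Proc. Centre Math. Anal. Austral. Nat. Univ.*, 1988.

[22] A. Ganesh, A. Thakurta, and J. Upadhyay, "Universality of Langevin diffusion for private optimization, with applications to sampling from Rashomon sets," *COLT*, 2023.

[23] S. Shalev-Shwartz, O. Shamir, N. Srebro, and K. Sridharan, "Stochastic convex optimization," *COLT*, 2009.

[24] H. Debrunner and P. Flor, "Ein Erweiterungssatz für monotone Mengen," *Arch. Math.*, 1964.

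[25] M. Hardt, B. Recht, and Y. Singer, "Train faster, generalize better: Stability of stochastic gradient descent," *ICML*, 2016.

[26] A. Kalai and S. Vempala, "Simulated annealing for convex optimization," *Math. Oper. Res.*, 2006.

[27] H. Bauschke and P. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, 2017.

## Appendix A: Proof of Lemma II.1

Call $(a,g)\in\mathcal W\times\mathbb R^d$ *valid* if $\Psi_z(a,u)\le\langle g,a-u\rangle$ for all $u\in\mathcal W$. We first find a valid pair with $g=(w-a)/\eta$.

For a saddle point problem, write $w=(w_x,w_y)$ and let $a=(a_x,a_y)$ be the saddle point on $\mathcal W$ of

$$f_z(x,y)+\frac{\|x-w_x\|^2-\|y-w_y\|^2}{2\eta}.$$

With $g=(g_x,g_y)=(w-a)/\eta$, its optimality conditions are

$$f_z(a)-f_z(x',a_y)\le\langle g_x,a_x-x'\rangle,\qquad f_z(a_x,y')-f_z(a)\le\langle g_y,a_y-y'\rangle$$

for all $(x',y')\in\mathcal W$. Their sum says that $(a,g)$ is valid.

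For a variational inequality we use the Debrunner–Flor theorem [24]. It states that if $\mathcal W$ is compact and convex, $F$ is monotone on $\mathcal W$, and $h:\mathcal W\to\mathbb R^d$ is continuous, then some $a\in\mathcal W$ satisfies $\langle F(u)-h(a),u-a\rangle\ge0$ for all $u\in\mathcal W$. Taking $h(a)=(w-a)/\eta$ gives the required pair.

Next let $(a,g)$ and $(a',g')$ be valid, and put $u=(a+a')/2$. By (1),

$$0=\Psi_z(u,u)\le\tfrac12\Psi_z(a,u)+\tfrac12\Psi_z(a',u)\le\tfrac14\langle g-g',a-a'\rangle.$$

Substituting $a=w-\eta g$ and $a'=w'-\eta g'$ proves (3). The case $w=w'$ proves uniqueness.

Finally, let $a=J_z(w)$ and $g=T_z(w)$. By (1), and by (2) at $u=w$,

$$-\eta G\|g\|\le\Psi_z(a,w)\le-\eta\|g\|^2,$$

so $\|g\|\le G$. For any $u$,

$$\Psi_z(w,u)\le\Psi_z(a,u)+\eta G\|g\|\le\langle g,w-u\rangle+\eta\big(G\|g\|-\|g\|^2\big).$$

The last term is at most $\eta G^2/4$, which proves (4). ∎

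## Appendix B: Proof of Theorem IV.1

Let $E_i$ integrate over $z_i$, with the other samples and $\omega$ fixed. Fix $S$, $\omega$ and $u$. By (1), and by (9) on the input $S^{(i)}$,

$$\begin{aligned}\Psi_{z_i'}(w,u)&\le\Psi_{z_i'}(w^{(i)},u)+G\|w-w^{(i)}\|\\&\le\langle g_i^{(i)},w-u\rangle+e_i^{(i)}+(G+B)\|w-w^{(i)}\|.\end{aligned}$$

Integrate over $z_i'$. The left side becomes $\Psi(w,u)$, while $g_i^{(i)}$ and $e_i^{(i)}$ become $E_ig_i$ and $E_ie_i$. Averaging over $i$ gives (10) with

$$\xi=\frac1n\sum_i(g_i-E_ig_i),\qquad r=\frac1n\sum_i\Big(E_ie_i+(G+B)\,\mathbb E_{z_i'}\|w-w^{(i)}\|\Big).$$

Neither quantity depends on $u$, and $\mathbb Er=\mathbb E\bar e+(G+B)\Delta$.

It remains to bound $\xi$. By independence, the operators $Q_i=I-E_i$ are commuting orthogonal projections on the space of square-integrable vector functions of $(S,\omega)$. Hence $\mathbb E\|Q_ig_i\|^2\le B^2$, and for $i\ne j$,

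$$\mathbb E\langle Q_ig_i,Q_jg_j\rangle=\mathbb E\langle Q_jg_i,Q_ig_j\rangle\le\tfrac12\mathbb E\|Q_jg_i\|^2+\tfrac12\mathbb E\|Q_ig_j\|^2.$$

Given $\omega$ and the samples other than the $j$-th, the vectors $g_i$ and $g_i^{(j)}$ are i.i.d. Thus $\mathbb E\|Q_jg_i\|^2=\frac12\mathbb E\|g_i-g_i^{(j)}\|^2$. Summing over all pairs,

$$\mathbb E\|\xi\|^2\le\frac{B^2}n+\frac1{n^2}\sum_j\sum_{i\ne j}\mathbb E\|Q_jg_i\|^2=\frac{B^2}n+\frac{\Lambda^2}2.\qquad∎$$

## Appendix C: Proof of Lemma IV.1

For $w,w'\in\mathcal W$, put $\theta=w-w'$ and $c=\frac1n\sum_{i\ne j}(T_{z_i}(w)-T_{z_i}(w'))$. By (3), Jensen's inequality and $\|T_z\|\le G$,

$$\langle c,\theta\rangle\ge\eta\,q(w,w'),\qquad\|c\|^2\le q(w,w'),\qquad\|T_S(w)-T_{S'}(w')-c\|\le\frac{2G}n.\tag{12}$$

*(i)* Add (5) for $S$ at $u=\hat w'$ to (5) for $S'$ at $u=\hat w$. With $\theta=\hat w-\hat w'$, (12) gives

$$\lambda\|\theta\|^2+\eta\,q(\hat w,\hat w')\le\frac{2G}n\|\theta\|.$$

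Dropping the second term gives the first claim. The second claim follows from $\max_s(2Gs/n-\lambda s^2)=G^2/(\lambda n^2)$.

*(ii)* We follow the nonexpansiveness argument of [25], but keep the negative term. Let $\theta_t,c_t,q_t$ be the quantities above for $(w_t,w_t')$. Put

$$a_t=\|(1-\eta\lambda)\theta_t-\eta c_t\|,\qquad\kappa=2\eta G/n.$$

By (12) and $\eta\lambda\le1/4$,

$$a_t^2\le\|\theta_t\|^2-2(1-\eta\lambda)\eta^2q_t+\eta^2q_t\le\|\theta_t\|^2-\tfrac12\eta^2q_t.$$

The noise is the same in both runs and $\Pi$ is nonexpansive, so $\|\theta_{t+1}\|\le a_t+\kappa$. Therefore

$$a_t\le\|\theta_t\|\le D_t:=\|\theta_1\|+(t-1)\kappa,$$

and $D_{n+1}=D$. This proves the first claim. Squaring the recursion gives

$$\|\theta_{t+1}\|^2\le\|\theta_t\|^2-\tfrac12\eta^2q_t+D_{t+1}^2-D_t^2.$$

Summing over $t$ yields $\frac12\eta^2\sum_tq_t\le D^2$, which is the second claim. ∎

## Appendix D: Proof of Theorem V.1

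Given $w_t$, the next iterate is a function of $T_S(w_t)+b_t$, and $T_S(w_t)$ has sensitivity at most $2G/n$. The $n$ steps together are therefore $2G^2/(n\sigma^2)$-zCDP.

If $\lambda>0$, Lemma IV.1(i) shows that the initialization costs a further

$$\frac{(2G/(\lambda n))^2}{2\sigma^2/(\lambda^2n)}=\frac{2G^2}{n\sigma^2}.$$

In both cases (11) makes the total $\rho=\varepsilon^2/(8\log(1/\delta))$. Then $\rho+2\sqrt{\rho\log(1/\delta)}\le\varepsilon/8+\varepsilon/\sqrt2\le\varepsilon$.

For Algorithm 2, (1) gives $|\Psi_z|\le2GR$, so $|\varphi_z-\varphi_{z'}|\le4GR$ pointwise. Thus $|V_S-V_{S'}|\le4GR/n$ for neighbors. As for any exponential mechanism [19], the density ratio is at most $\exp(2\beta\cdot4GR/n)=e^\varepsilon$. ∎

## Appendix E: Proof of Theorem VI.1

Certify $\hat w$ by (4). Lemma IV.1(i) gives $\Delta\le2G/(\lambda n)$ and $\Lambda^2\le G^2/n$. Theorem IV.1 then gives

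$$\mathbb E\|\xi\|^2\le\frac{3G^2}{2n},\qquad\mathbb Er\le\frac{17G^2}{4\lambda n}.$$

By (5), $\langle T_S(\hat w),\hat w-u\rangle\le\lambda\langle\hat w,u-\hat w\rangle\le\lambda R^2/4$ for every $u\in\mathcal W$. Substituting into (10),

$$\mathbb E\,\mathrm{Gap}(\hat w)\le\frac{\lambda R^2}4+2R\,\mathbb E\|\xi\|+\mathbb Er\le\Big(1+\sqrt6+\frac{17}{16}\Big)\frac{GR}{\sqrt n}\le\frac{5GR}{\sqrt n}.\qquad∎$$

## Appendix F: Proof of Theorem VI.2

*The instance.* Let $z$ be uniform on $[M]$ with $M=n^3$. Put $c=1/m$, so that $m/n=c^2$. We use two Euclidean spaces. The first has an orthonormal basis $(\mathbf e_z)_{z\in[M]}$. The second has an orthonormal basis $(\mathbf e_I)$ indexed by the $m$-element subsets of $[M]$.

In the second space, let $P_z$ project onto the coordinates $I$ that contain $z$. (Norms of random coordinate projections also appear in the counterexample of [23].) For every $n$-element set $A\subset[M]$, define

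$$p_A=c^2\sum_{z\in A}\mathbf e_z,\qquad y_A=\binom nm^{-1/2}\sum_{I\subset A,\ |I|=m}\mathbf e_I,\qquad v_A=c\,y_A.$$

Then $\|p_A\|^2=c$ and $\|y_A\|=1$. Let $\mathcal K$ be the convex hull of the origin and all pairs $(p_A,v_A)$. Let $\mathcal X=\mathcal K\times[-1,1]$, and let $\mathcal Y$ be the unit ball of the second space. For $x=(p,v,s)$, define

$$f_z(x,y)=-\langle\mathbf e_z,p\rangle+\frac c4s+\langle v,y\rangle-\|P_zy\|.$$

This function is convex–concave and $\frac32$-Lipschitz in each of $x$ and $y$, and $R\le2$. With probability at least $1-1/n$ the samples are distinct. Condition on this event, and let $A$ be the set of samples.

*Case $\lambda>c/2$.* The coordinate $s$ decouples from the others, and its value in $\tilde w_\lambda$ is $-c/(4\lambda)>-1/2$. Comparing with the same point except for $s=-1$ gives a gap of at least $c/8$.

*Case $\lambda\le c/2$.* We claim that the remaining coordinates of $\tilde w_\lambda$ are $(p,v,y)=(p_A,v_A,0)$. The regularized saddle point is unique, so it suffices to check the optimality conditions.

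For $z\in A$ we have $\|P_zy_A\|=c$. Also $\sum_{z\in A}P_zy_A=my_A$. Hence, for every $y$,

$$\langle v_A,y\rangle=\frac1n\sum_{z\in A}\Big\langle\frac{P_zy_A}{c},P_zy\Big\rangle\le\frac1n\sum_{z\in A}\|P_zy\|.$$

So $y=0$ maximizes the regularized empirical objective.

Since $\frac1n\sum_{z\in A}\mathbf e_z=c\,p_A$, the gradient in $(p,v)$ at the claimed point is

$$\zeta=\big(-(c-\lambda)p_A,\ \lambda v_A\big).$$

Consider another set $A'$ with $|A\setminus A'|=k$. Then $\langle p_A,p_A-p_{A'}\rangle=kc^4$. The number $1-\langle y_A,y_{A'}\rangle$ is the probability that a uniform $m$-subset of $A$ meets $A\setminus A'$, which is at most $km/n=kc^2$. Thus $\langle v_A,v_A-v_{A'}\rangle\le kc^4$, and

$$\langle\zeta,(p_{A'},v_{A'})-(p_A,v_A)\rangle\ge(c-2\lambda)kc^4\ge0.$$

In the direction of the origin,

$$\langle\zeta,-(p_A,v_A)\rangle=(c-\lambda)c-\lambda c^2\ge0.$$

These inequalities extend to all of $\mathcal K$ by convexity, which proves the claim.

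Now compare $\tilde w_\lambda$ with the same point except for $y=y_A$. Since $P_zy_A=0$ for $z\notin A$,

$$\mathrm{Gap}(\tilde w_\lambda)\ge\langle v_A,y_A\rangle-\mathbb E_z\|P_zy_A\|=c\,(1-n/M)\ge c/2.$$

In both cases the gap is at least $c/8=n^{-1/3}/8$. ∎

## Appendix G: Proof of Theorems VI.3 and VI.4

Write $\operatorname{avg}_t$ for $\frac1n\sum_{t=1}^n$, and let $v_t=T_S(w_t)+\lambda w_t$. The update is $w_{t+1}=\Pi(w_t-\eta(v_t+b_t))$. Expanding $\|w_{t+1}-u\|^2$ and summing gives, for every $u\in\mathcal W$,

$$\sum_t\langle v_t+b_t,w_t-u\rangle\le\frac{\|u-w_1\|^2}{2\eta}+\frac\eta2\sum_t\|v_t+b_t\|^2.$$

As in [1], we bound the noise term uniformly in $u$:

$$-\sum_t\langle b_t,w_t-u\rangle\le-\sum_t\langle b_t,w_t-w_1\rangle+\frac{\|u-w_1\|^2}{2\eta}+\frac\eta2\Big\|\sum_tb_t\Big\|^2.$$

Each $b_t$ is centered and independent of $(S,w_1,\dots,w_t)$. Adding the two inequalities, we obtain a random variable $N$, not depending on $u$, such that

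$$\operatorname{avg}_t\langle v_t,w_t-u\rangle\le\frac{\|u-w_1\|^2}{\eta n}+N,\qquad\mathbb EN\le\frac\eta2(G+\lambda R)^2+\eta d\sigma^2.\tag{13}$$

Apply Theorem IV.1 to each $w_t$, certified by (4), with $\omega$ the entire noise sequence. This gives $\xi_t$ and $r_t$. If $\bar D$ is a deterministic upper bound on $D$ in Lemma IV.1(ii), then

$$\operatorname{avg}_t\mathbb E\|\xi_t\|^2\le\frac{G^2}n+\frac{\bar D^2}{\eta^2n},\qquad\mathbb Er_t\le\frac{\eta G^2}4+2G\bar D.\tag{14}$$

Use convexity in $w$ and the identity $\frac12\|w\|^2-\frac12\|u\|^2=\langle w,w-u\rangle-\frac12\|w-u\|^2$. With $\mathrm{Gap}_0=\mathrm{Gap}$, we get

$$\mathrm{Gap}_\lambda(\bar w)\le\sup_{u\in\mathcal W}\operatorname{avg}_t\Big[\langle v_t-\xi_t,w_t-u\rangle-\frac\lambda2\|w_t-u\|^2+r_t\Big].\tag{15}$$

*Theorem VI.3.* Here $w_1=0$ and $\bar D=2\eta G$. By (14), $\operatorname{avg}_t\mathbb E\|\xi_t\|^2\le5G^2/n$ and $\mathbb Er_t\le\frac{17}4\eta G^2$. Combining (13) and (15) with $\|w_t-u\|\le2R$,

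$$\mathbb E\,\mathrm{Gap}(\bar w)\le\frac{R^2}{\eta n}+\eta(5G^2+d\sigma^2)+\frac{2\sqrt5\,GR}{\sqrt n}.$$

For the stated $\eta$, the first two terms sum to $2R\sqrt{(5G^2+d\sigma^2)/n}$. The total is at most $(4\sqrt5\,GR+2R\sigma\sqrt d)/\sqrt n$, and $4\sqrt5<9$.

*Theorem VI.4.* Here $\eta\lambda=12/n\le1/4$. By Lemma IV.1(i), we may take

$$\bar D=\frac{2G}{\lambda n}+2\eta G=\frac{13}6\eta G.$$

From (13), (14) and Assumption 2,

$$\operatorname{avg}_t\mathbb E\|\xi_t\|^2\le\frac{6G^2}n,\qquad\mathbb Er_t\le5\eta G^2,\qquad\mathbb EN\le\eta(2G^2+d\sigma^2).$$

Let $K=\|w_1-\hat w\|^2$, so that $\mathbb EK\le d\sigma^2/(\lambda^2n)$. By (5) and monotonicity of $T_S$, we have $\langle v_t,w_t-\hat w\rangle\ge\lambda\|w_t-\hat w\|^2$. Thus (13) at $u=\hat w$ gives

$$\lambda\operatorname{avg}_t\|w_t-\hat w\|^2\le\frac{\lambda K}{12}+N.\tag{16}$$

For a general $u$ and every $t$,

$$\frac{\|u-w_1\|^2}{\eta n}\le\frac\lambda4\big(\|u-w_t\|^2+\|w_t-\hat w\|^2+K\big),$$

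$$-\langle\xi_t,w_t-u\rangle\le\frac{\|\xi_t\|^2}\lambda+\frac\lambda4\|w_t-u\|^2.$$

Insert these bounds and (13) into (15). The terms in $\|w_t-u\|^2$ cancel. Applying (16) leaves

$$\mathrm{Gap}_\lambda(\bar w)\le\frac{13}{48}\lambda K+\frac54N+\operatorname{avg}_t\Big(\frac{\|\xi_t\|^2}\lambda+r_t\Big).$$

With $\eta=12/(\lambda n)$, the expectation of the right side is at most $(96G^2+16d\sigma^2)/(\lambda n)$. Substituting (11) completes the proof. ∎

## Appendix H: Proof of Theorem VI.5

*Step 1: The empirical objective is small.* Apply Lemma II.1 with a parameter $\eta_0>0$ in place of $\eta$, and let $w^\circ$ solve (5) with its regularization set to zero. Put $g_i=T_{z_i}(w^\circ)-T_S(w^\circ)$. Then $\bar g=0$, $\|g_i\|\le2G$, and $\frac1n\sum_i\|g_i\|^2\le G^2$. By (4) and (5),

$$\varphi_{z_i}(w^\circ,g_i)\le\langle T_{z_i}(w^\circ),w^\circ\rangle-\min_{u\in\mathcal W}\langle T_S(w^\circ),u\rangle+\frac{\eta_0G^2}4=\langle g_i,w^\circ\rangle+\frac{\eta_0G^2}4.$$

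Averaging over $i$ and letting $\eta_0\to0$ gives

$$V_{\min}:=\min_{\mathcal W}V_S\le\frac{\eta G^2+\lambda R^2}{2}=\frac{GR}{\sqrt n}.$$

We next use a standard bound for convex Gibbs measures (cf. [26]). Let $Z(\beta)=\int_{\mathcal W}e^{-\beta(V_S-V_{\min})}$. For $s\ge1$, contracting $\mathcal W$ by the factor $1/s$ about the minimizer and using convexity gives $Z(s\beta)\ge s^{-d}Z(\beta)$. Differentiating at $s=1$ yields $\mathbb E_{\pi_S}V_S-V_{\min}\le d/\beta$. Hence

$$\mathbb E_{\pi_S}V_S\le GR\Big(\frac1{\sqrt n}+\frac{8d}{n\varepsilon}\Big).\tag{17}$$

*Step 2: An inequality for neighboring datasets.* Extend $V_S$ by $+\infty$ outside $\mathcal W$. Let $S,S'$ differ in sample $j$. Take $w,w'\in\mathcal W$, subgradients $s\in\partial V_S(w)$ and $s'\in\partial V_{S'}(w')$, and the corresponding minimizers $\mathbf g,\mathbf g'$ in (8). Put

$$\theta=w-w',\qquad c=\frac1n\sum_{i\ne j}(g_i-g_i'),\qquad q=\frac1n\sum_{i\ne j}\|g_i-g_i'\|^2.$$

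The pair $(w,\mathbf g)$ minimizes $(\tilde w,\tilde{\mathbf g})\mapsto H_S(\tilde w,\tilde{\mathbf g})-\langle s,\tilde w\rangle$ over the feasible set. This function is a convex function plus the quadratic form

$$\frac\lambda2\|\tilde w\|^2+\frac\eta{2n}\sum_i\|\tilde g_i\|^2+\frac1{2\lambda}\Big\|\frac1n\sum_i\tilde g_i\Big\|^2.$$

Moving from the minimizer to any feasible point therefore increases the function by at least this form evaluated at the displacement.

Move to the point with $\tilde w=w'$, $\tilde g_i=g_i'$ for $i\ne j$, and $\tilde g_j=g_j$. Make the symmetric move for $S'$, and add the two inequalities. The terms $\varphi_{z_i}$ with $i\ne j$ cancel, as do the squared norms of $w,w',g_i,g_i'$. What remains is

$$\begin{aligned}\lambda\|\theta\|^2+\eta q+\frac{\|c\|^2}\lambda\le{}&\langle s-s',\theta\rangle+\frac{\langle c,g_j'-g_j\rangle}{\lambda n}\\&+\frac{\varphi_{z_j}(w',g_j)-\varphi_{z_j}(w,g_j)+\varphi_{z_j'}(w,g_j')-\varphi_{z_j'}(w',g_j')}n.\end{aligned}$$

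The second term on the right is at most

$$\frac{4G\|c\|}{\lambda n}\le\frac{\|c\|^2}\lambda+\frac{4G^2}{\lambda n^2},$$

and the third is at most

$$\frac{2G\|\theta\|}n\le\frac\lambda2\|\theta\|^2+\frac{2G^2}{\lambda n^2}.$$

Consequently,

$$\frac\lambda2\|\theta\|^2+\eta q\le\langle s-s',\theta\rangle+\frac{6G^2}{\lambda n^2}.\tag{18}$$

*Step 3: A coupling across all datasets.* We use synchronously coupled Langevin diffusions, as was done for output stability in [22]. For $h>0$, let

$$V_S^h(x)=\min_w\Big\{V_S(w)+\frac{\|w-x\|^2}{2h}\Big\},$$

with minimizer $p_S^h(x)\in\mathcal W$. We use the following standard properties of this Moreau envelope [27].

- $V_S^h$ is strongly convex and has a Lipschitz gradient.
- $\nabla V_S^h(x)=(x-p_S^h(x))/h\in\partial V_S(p_S^h(x))$.
- As $h\downarrow0$, $V_S^h$ increases pointwise to $V_S$, and $p_S^h(x)\to x$ for $x\in\mathcal W$.

Using one Brownian motion $\mathsf B$ for all datasets, solve

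$$dx_t=-\nabla V_S^h(x_t)\,dt+\sqrt{2/\beta}\,d\mathsf B_t,\qquad x_0=0.$$

Put $w_t=p_S^h(x_t)$ and $s_t=\nabla V_S^h(x_t)$, so that $x_t=w_t+hs_t$. For two datasets the noise cancels, and

$$\frac{d}{dt}\,\frac12\|x_t-x_t'\|^2=-\langle s_t-s_t',w_t-w_t'\rangle-h\|s_t-s_t'\|^2.$$

Since $x_0=x_0'$, it follows that $\int_0^L\langle s_t-s_t',w_t-w_t'\rangle\,dt\le0$ for every $L>0$.

Let $\tau$ be independent and uniform on $[0,L]$, and take $\omega=(\mathsf B,\tau)$. Consider the procedure that returns $w=w_\tau$, the minimizer $\mathbf g$ of (8) at $w$, and

$$e_i=\varphi_{z_i}(w,g_i)-\langle g_i,w\rangle.$$

By the definition of $\varphi$, it is certified with $B=2G$. Averaging (18) over $\tau$ and substituting $\eta$ and $\lambda$ gives

$$\Delta\le\frac{\sqrt{12}\,R}{\sqrt n},\qquad\Lambda^2\le\frac{6G^2}n.$$

By Theorem IV.1, $\mathbb E\|\xi\|^2\le7G^2/n$ and

$$\mathbb E\,\mathrm{Gap}(w)\le\mathbb E\Big[\frac1n\sum_i\varphi_{z_i}(w,g_i)+R\|\bar g\|\Big]+2R\,\mathbb E\|\xi\|+3G\Delta.$$

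Since $R\|\bar g\|\le\frac{\|\bar g\|^2}{2\lambda}+\frac{\lambda R^2}2$, the bracket is at most $V_S(w)+\lambda R^2/2$. Therefore

$$\mathbb E\big[\mathrm{Gap}(w)-V_S(w)\big]\le\Big(\frac12+2\sqrt7+3\sqrt{12}\Big)\frac{GR}{\sqrt n}\le\frac{17GR}{\sqrt n}.\tag{19}$$

*Step 4: Passing to the limit.* Fix $S$. The potential $V_S^h$ is smooth and strongly convex, so as $L\to\infty$ the law of $x_\tau$ converges weakly to $\pi_S^h\propto e^{-\beta V_S^h}$. As $h\downarrow0$, dominated convergence gives $\pi_S^h\to\pi_S$ in total variation. Also, $p_S^h$ is continuous and tends to the identity on $\mathcal W$.

Taking the two limits in this order, the law of $w$ converges weakly to $\pi_S$. The function $\mathrm{Gap}-V_S$ is continuous on $\mathcal W$ and bounded uniformly in $S$. So (19) also holds for $w\sim\pi_S$, and adding (17) proves the theorem. ∎
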